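# The hardest hypercube prior in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a minimax risk the cubical approach to lower bounds can capture when the hypercube and a product prior on it are both chosen optimally. Consider the densities on the $d$-dimensional torus whose array of $m$th derivatives is pointwise bounded in Euclidean norm. The derivatives of order $k<m$ are estimated under integrated squared error. For fixed $m$, as $d\to\infty$ with sample size $n\ge d^d$, we find the largest Bayes risk of such a prior, with its exact constant. It is asymptotically the fraction $(2/e)^{2(m-k)}$ of the minimax risk, about 54 percent for Lipschitz functions.

The fraction is the same for density estimation, for normal regression with uniform design, and for deconvolution with isotropically ordinary smooth errors. It does not improve when the 1-dimensional factors of the prior are replaced by factors of dimension $e^{o(d)}$. In the other direction, for estimating a directly observed density, the fraction tends to one if first $n\to\infty$ and then $m/d^2\to\infty$.

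---

*Abbreviated title.* Hardest hypercube prior.

*AMS subject classification.* Primary 62C20. Secondary 62G07, 62G20.

*Key words and phrases.* Cubical lower bound, product priors, exact constants, Nash's inequality, density estimation, nonparametric regression, deconvolution.

## 1 Introduction

For a linear functional, the hardest 1-dimensional subproblem accounts for nearly all of the minimax risk (Donoho and Liu (1991)). For a whole function, Fan (1989) replaced the segment by a hypercube

$$f_\theta=f_0+\sum_{j=1}^J\theta_jh_j \tag{1.1}$$

contained in a Hölder class. He made the $\theta_j$ independent, and bounded the Bayes risk from below by testing along one edge at each location. This gives the optimal rates in density estimation, regression and deconvolution. Fan expressed the belief that a refined version would locate minimax risks to within a few percent. He worked on the line and noted that the method extends to higher dimensions.

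How large a bound can such a hypercube give? We allow the method every advantage:

1. the edges $h_j$ are arbitrary in number, shape and length, and they may overlap;
2. the independent coordinates $\theta_j$ have arbitrary distributions;
3. the Bayes risk is computed exactly, so that nothing is lost to a testing inequality.

Let $C_n$ be the supremum of these Bayes risks, and let $R_n$ be the minimax risk. We work on the $d$-dimensional torus, with a pointwise bound on the Euclidean norm of the $m$th derivatives, and with integrated squared error for the $k$th derivatives. Our main result is the asymptotic value of $C_n$ for fixed $k<m$, as $d\to\infty$ with $n\ge d^d$. It gives

$$C_n/R_n\longrightarrow(2/e)^{2(m-k)}. \tag{1.2}$$

For $m-k=1,2,3$ the limits are about 54, 29 and 16 percent. Hence the belief cannot hold uniformly in the dimension. No positive fraction is guaranteed uniformly in dimension and smoothness together. On the other hand, we confirm the belief for density estimation when $m$ is large compared with $d^2$. We do not decide it for small $m$ on the line.

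The loss in (1.2) comes from an uncertainty principle. All sign patterns in (1.1) must obey a pointwise constraint, so the edges that carry the risk must be concentrated in space. By Nash's inequality their frequencies are then at least $e/2$ times the highest frequency that the data resolve. The harder step is to show that nothing more need be lost. For this we build a hypercube from overlapping radial bumps, arranged in layers.

The closest earlier result is that of Donoho, Liu and MacGibbon (1990). For compact, convex, orthosymmetric, quadratically convex sets in the Gaussian sequence model, they show that the hardest coordinate hyperrectangle has at least 80 percent of the minimax risk. Pointwise constraints on derivatives fall outside that theory. Exact minimax constants are known for ellipsoids under $L_2$ loss (Pinsker (1980); see Lu *et al.* (2024) for large dimension). For Hölder classes they are known under sup-norm loss (Korostelev and Nussbaum (1999)), and under pointwise loss as $d\to\infty$ for smoothness at most two (Young (2026)). Hypercubes of bumps in growing dimension are used by McDonald (2017) and Liu (2026) to find rates. We know of no earlier evaluation of the best hypercube prior for a Hölder class under integrated loss.

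Section 2 states the main results and proves the upper bound on $C_n$. Section 3 applies them to three models. Section 4 treats high smoothness. Section 5 contains the extremal hypercube and the remaining proofs.

## 2 Difficulty of the hardest hypercube prior

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb T^d)$, and $f_\xi$ for the Fourier coefficient at the frequency $\xi\in2\pi\mathbb Z^d$. Let $D^lf$ be the array of the $d^l$ partial derivatives of order $l$, with Euclidean norm $|D^lf|$. Thus $\|D^lf\|^2=\sum|\xi|^{2l}|f_\xi|^2$.

Fix $B>0$ and integers $0\le k<m$. Put $r=m-k$ and

$$\mathcal F=\Big\{f\in W^{m,\infty}(\mathbb T^d):\ f\ge0,\ \int f=1,\ |D^mf|\le B\ \text{a.e.}\Big\}. \tag{2.1}$$

For $m=1$ these are the densities with Lipschitz constant at most $B$. The data $\mathbf Y$ have law $P_f$, and

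$$R_n=\inf_{\hat g}\sup_{f\in\mathcal F}E_f\|\hat g-D^kf\|^2 .$$

We assume two properties of the experiment. They involve a fixed $\beta\ge0$ and a number $\kappa=e^{o(d)}$.

**(A)** For each $t\ge1$ and each real trigonometric polynomial $u$ with frequencies $|\xi|\le t$, some statistic $\hat u$ satisfies $E_f(\hat u-\langle f,u\rangle)^2\le\kappa t^{2\beta}\|u\|^2/n$ for all $f\in\mathcal F$.

**(B)** For all $f\in\mathcal F$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_f,P_1)\le\kappa n\sum_{\xi\ne0}|\xi|^{-2\beta}|f_\xi|^2$.

A *product prior with $q$-dimensional factors* is the law of a finite sum $f=f_0+\eta_1+\dots+\eta_J$ that belongs to $\mathcal F$ almost surely. Here the $\eta_j$ are independent, and each takes values in its own subspace of $W^{m,\infty}$ of dimension at most $q$. Let $C_n(q)$ be the supremum of the Bayes risks of these priors. The case $q=1$ is (1.1), and $C_n=C_n(1)$.

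Except in Theorem 3 and its proof, limits are taken as $d\to\infty$ along an arbitrary sequence $n\ge d^d$. Denote

$$M=n^{1/(2m+2\beta+d)},\qquad T=M\sqrt{2\pi d/e},\qquad T_*=M\sqrt{\pi ed/2}=\tfrac e2\,T .$$

**Theorem 1.** *Under (A) and (B),*

$$C_n=(1+o(1))B^2T_*^{-2r}=(1+o(1))\,B^2\Big(\frac{2}{\pi ed}\Big)^{r}n^{-2r/(2m+2\beta+d)}. \tag{2.2}$$

*The same value is obtained if only uniform priors on the vertices of hypercubes are allowed.*

The upper bound in (2.2) is the case $q=1$ of the next theorem.

**Theorem 2.** *Assume (A) and (B).*

*(a) If $1\le q\le(e/2)^d$, then $C_n(q)\le(1+o(1))\,q^{2r/d}B^2T_*^{-2r}$.*

*(b) Let $\mathcal F_0=\{f_0+\sum_{j\le J}\theta_jh_j:|\theta_j|\le1\}\subset\mathcal F$, with the $D^kh_j$ orthogonal in $L_2$. Uniformly over such sets, the minimax risk over $\mathcal F_0$ is at most $(1+o(1))B^2T_*^{-2r}$.*

For the comparison (1.2) we also need $R_n$. To first order it has Pinsker's value for the ellipsoid $\|D^mf\|\le B$. This fact serves only as the denominator, and we verify it in Section 5.

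**Proposition 1.** *Under (A) and (B), $R_n=(1+o(1))B^2T^{-2r}$.*

**Corollary 1.** *Assume (A) and (B). If $\log q=o(d)$, then $C_n(q)/R_n\to(2/e)^{2r}$. Moreover, $C_n(q)/R_n\to1$ is possible only if $\liminf q^{1/d}\ge e/2$.*

We prove Theorem 2 here, since the proof shows where the constant comes from. Some preparation is needed.

For large $d$ we have $M\ge d/2$. Let $N(t)$ be the number of frequencies with $0<|\xi|\le t$. A ball of radius $\sqrt{d/(2\pi e)}$ has volume $e^{o(d)}$. The number of integer points in a ball lies between the volumes of the concentric balls whose radii are smaller and larger by $\sqrt d/2$. Hence, for fixed $\lambda>0$,

$$N(\lambda T)=\lambda^dM^de^{o(d)},\qquad n=M^dT^{2m+2\beta}e^{o(d)}. \tag{2.3}$$

Let $\Gamma_\sigma g(x)=Eg(x+\sigma Z)$, with $Z$ standard normal in $\mathbb R^d$. Bessel's inequality for the Hermite polynomials gives

$$|D^l\Gamma_\sigma g|\le\sqrt{l!}\,\sigma^{-l}\|g\|_\infty. \tag{2.4}$$

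Fix an integer $s\ge\max(m,\beta)$, and define the filter $\mathcal H=(I-\Gamma_{d/T})^s$. Its Fourier multiplier satisfies

$$0\le\mathcal H(\xi)\le\min\{1,(d|\xi|/T)^\beta\},\qquad \mathcal H(\xi)\ge1-se^{-d^2/8}\ \text{ for }|\xi|\ge T/2. \tag{2.5}$$

Iterating the bound $\|g-\Gamma_\sigma g\|_1\le\sigma\sum_i\|\partial_ig\|_1$ gives

$$\|\mathcal Hg\|_1\le2^s(d/T)^m\sum_\alpha\|\partial^\alpha g\|_1, \tag{2.6}$$

where $\partial^\alpha g$ runs over the $d^m$ entries of $D^mg$.

**Lemma 1.** *Assume (A), and fix $c>0$. Let $\mathcal V$ be a space of real trigonometric polynomials with frequencies $0<|\xi|\le dT$ and with $\dim\mathcal V\le e^{-cd}M^d$. For any given $f_1\in\mathcal F$ there is an estimator whose risk at each $f\in\mathcal F$ is at most*

$$\min_{v\in\mathcal V}\|D^k(f-f_1-v)\|^2+o(T^{-2r}),$$

*uniformly in $f$, $f_1$ and $\mathcal V$.*

**Lemma 2.** *For every nonzero $g\in W^{1,2}(\mathbb T^d)$,*

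$$\frac{\|Dg\|^2}{\|g\|^2}\ge\frac{\pi ed}{2(1+d^{-1/2})^4}\Big(\frac{\|g\|}{\|g\|_1}\Big)^{4/d}-\frac{\pi^2d^2}{4}.$$

**Proof of Theorem 2.** (a) Take a product prior with $q$-dimensional factors. For each $\alpha$ and almost every $x$, the variable $\partial^\alpha f(x)$ lies in $[-B,B]$. By independence, the lengths of the ranges of the $\partial^\alpha\eta_j(x)$ add up to at most $2B$. Their standard deviations therefore add up to at most $B$. In the same way each $\eta_j$ is bounded, because $\mathcal F$ is bounded (see (3.1)).

Expand each $\eta_j-E\eta_j$ in at most $q$ terms with uncorrelated coefficients of variance one, and relabel. Then $f=Ef+\sum_j\theta_jh_j$, with $\theta_j$ centered, uncorrelated and of variance one. The $h_j$ have integral zero, and

$$\sum_j\|D^mh_j\|^2\le B^2,\qquad\sum_j|\partial^\alpha h_j|\le\sqrt q\,B\quad\text{a.e.} \tag{2.7}$$

The second inequality uses Cauchy–Schwarz within each factor. Put $g_j=\mathcal Hh_j$. By (2.6),

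$$\sum_j\|g_j\|_1\le e^{o(d)}\sqrt q\,T^{-m}. \tag{2.8}$$

Fix $\lambda>1$, and call $j$ *narrow* if $\|g_j\|_1^2\le q\lambda^dM^{-d}\|g_j\|^2$. Since $d=o(T)$, Lemma 2 shows that narrow indices satisfy

$$\|Dg_j\|\ge(1-o(1))\,T_*\lambda^{-1}q^{-1/d}\|g_j\|.$$

By Cauchy–Schwarz, the ratio $\|D^{l+1}g\|/\|D^lg\|$ is nondecreasing in $l$. Hence (2.7) gives

$$\sum_{\text{narrow}}\|D^kg_j\|^2\le(1+o(1))\,\lambda^{2r}q^{2r/d}B^2T_*^{-2r}. \tag{2.9}$$

For the remaining indices, (2.8) gives $\sum\|g_j\|\le e^{o(d)}\lambda^{-d/2}M^{d/2}T^{-m}$. Call such an index *long* if $\|g_j\|>M^{-d/2}T^{-m}$, and *short* otherwise. Then

$$\#\{\text{long}\}\le e^{o(d)}\lambda^{-d/2}M^d,\qquad\sum_{\text{short}}\|g_j\|^2\le e^{o(d)}\lambda^{-d/2}T^{-2m}. \tag{2.10}$$

Split $h_j=h_j^{\rm lo}+h_j^{\rm mid}+h_j^{\rm hi}$ according as $|\xi|\le T/2$, $T/2<|\xi|\le dT$, or $|\xi|>dT$. By (2.5),

$$\|D^kh_j^{\rm mid}\|\le(1+o(1))\min\{\|D^kg_j\|,\ (dT)^k\|g_j\|\}.$$

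Also $\sum_j\|D^kh_j^{\rm hi}\|^2\le B^2(dT)^{-2r}$. With (2.9) and (2.10), this yields

$$\sum_{\text{not long}}\|D^kh_j^{\rm mid}\|^2+\sum_j\|D^kh_j^{\rm hi}\|^2\le(1+o(1))\,\lambda^{2r}q^{2r/d}B^2T_*^{-2r}. \tag{2.11}$$

Let $\mathcal V$ be spanned by the polynomials with frequencies $0<|\xi|\le T/2$ and by the $h_j^{\rm mid}$ with $j$ long. By (2.3) and (2.10), Lemma 1 applies, and we take $f_1=Ef$. As the $\theta_j$ are uncorrelated, the prior mean of the approximation error is $\sum_j\min_{v\in\mathcal V}\|D^k(h_j-v)\|^2$. This is at most the left side of (2.11). All bounds are uniform in the prior, and letting $\lambda\downarrow1$ proves (a).

(b) Taking independent fair signs for the $\theta_j$ shows that the given $h_j$ satisfy (2.7) with $q=1$. Proceed as in (a), but also call $j$ long if $\|D^kh_j^{\rm lo}\|^2>\|D^kh_j\|^2/d$. By orthogonality and Bessel's inequality, this adds at most $dN(T/2)$ indices. So Lemma 1 still applies, now with $f_1=f_0$. For $f\in\mathcal F_0$, the square root of the approximation error is at most

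$$\Big(\sum_{\text{not long}}\|D^kh_j\|^2\Big)^{1/2}+\Big\|\sum_{\text{long}}\theta_jD^kh_j^{\rm hi}\Big\|.$$

The first sum is at most $(1-1/d)^{-1}$ times the left side of (2.11). The second term is at most $B(dT)^{-r}$, since $\sum_{\text{long}}\theta_jh_j$ is half the difference of two members of $\mathcal F$. The conclusion follows. ∎

**Remark 2.1.** The first step of Fan's argument, his (2.7), passes to the Bayes risk of a product prior. So $C_n$ limits what that argument can give on $\mathcal F$, even with the whole segments proposed in his Remark 2.6. The same holds for Assouad's lemma applied to (1.1). Counting arguments in the manner of Khas'minskii (1978) and Stone (1982) use subsets of a hypercube of disjoint bumps, and part (b) covers these. Our upper bounds do not cover dependent priors on hypercubes with oblique edges, or families that are nonlinear in $\theta$.

**Remark 2.2.** About $M^d$ coefficients can be estimated from the data. Weyl's count of eigenfunctions reaches this number at the frequency $T$. The lowest frequency of a ball of volume $M^{-d}$ is asymptotically $T_*$. The same comparison underlies Pleijel's (1956) bound on the number of nodal domains; see Bérard and Meyer (1982) for general $d$.

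**Remark 2.3.** The usual grid of bumps is far from extremal. Let $m=1$ and $k=0$. A perturbation that vanishes on the faces of a grid of mesh $1/M$ is bounded by $B$ times the distance to those faces. Its squared norm is therefore at most $B^2M^{-2}/\{2(d+1)(d+2)\}$, which is a fraction $O(1/d)$ of $R_n$.

**Remark 2.4.** The sequence $n\ge d^d$ is arbitrary. Hence (1.2) also holds if one first takes the upper or lower limit as $n\to\infty$, and then lets $d\to\infty$.

## 3 Applications to density estimation, regression and deconvolution

We verify (A) and (B) in three models. Any two points of the torus are within distance $\sqrt d/2$, and $D^lf$ has mean zero for $l\ge1$. Descending from $l=m$, we obtain

$$\|f\|_\infty\le1+B(\sqrt d/2)^m=e^{o(d)},\qquad f\in\mathcal F. \tag{3.1}$$

### 3.1 Density estimation

Let $X_1,\dots,X_n$ be independent with density $f$. The statistic $n^{-1}\sum u(X_i)$ is unbiased for $\langle f,u\rangle$, with variance at most $\|f\|_\infty\|u\|^2/n$. The $\chi^2$ bound gives $\mathrm{KL}(P_f,P_1)\le n\|f-1\|^2$. Thus (A) and (B) hold with $\beta=0$. For Lipschitz densities, in particular,

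$$C_n\sim\frac{2B^2}{\pi ed}\,n^{-2/(d+2)},\qquad R_n\sim\frac{eB^2}{2\pi d}\,n^{-2/(d+2)}.$$

### 3.2 Nonparametric regression

We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\varepsilon_i$. Here $X_i$ is uniform, and $\varepsilon_i$ is an independent $N(0,\sigma_0^2)$ error with $\sigma_0$ fixed. The unbiased statistic $n^{-1}\sum Y_iu(X_i)$ has variance at most $(\|f\|_\infty^2+\sigma_0^2)\|u\|^2/n$. Also $\mathrm{KL}(P_f,P_1)=n\|f-1\|^2/(2\sigma_0^2)$. Again (A) and (B) hold with $\beta=0$.

### 3.3 Deconvolution

We observe $n$ independent copies of $Y=X+\varepsilon$ modulo $\mathbb Z^d$, where $X$ has density $f$. The independent error $\varepsilon$ has a known characteristic function. We assume it is isotropically ordinary smooth, in the sense that

$$c_d^{-1}\le|\xi|^\beta|\phi_\varepsilon(\xi)|\le c_d\quad\text{for all }\xi\in2\pi\mathbb Z^d\setminus\{0\},\qquad c_d=e^{o(d)}.$$

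An example with $\beta=2$ is the multivariate Laplace law, $\phi_\varepsilon(\xi)=(1+|\xi|^2)^{-1}$.

Given $u$, let $v$ be the trigonometric polynomial with $Ev(x+\varepsilon)=u(x)$. Then $\|v\|\le c_dt^\beta\|u\|$, and $n^{-1}\sum v(Y_i)$ satisfies (A). The $\chi^2$ bound gives $\mathrm{KL}(P_f,P_1)\le n\sum_{\xi\ne0}|\phi_\varepsilon(\xi)f_\xi|^2$, which implies (B). Thus the errors change the rate, but not the fraction (1.2).

## 4 Hypercubes under high smoothness

The loss in (1.2) grows with $m$ when $d$ tends to infinity first. With the limits in the other order, it disappears.

**Theorem 3.** *In the model of Section 3.1, with $k=0$, for every $m\ge1$ and $d\ge1$,*

$$\liminf_{n\to\infty}\frac{C_n}{R_n}\ge\Big(1-\frac{25}{m}\Big)\big(120^d\,m^4\big)^{-d/(2m+d)}. \tag{4.1}$$

*The right side tends to one as $m/d^2\to\infty$.*

**Remark 4.1.** In each fixed dimension, then, hypercube priors come within any prescribed percentage of the asymptotic minimax risk once $m$ is large. We have not optimized the numerical constants, and we do not claim that $m/d^2\to\infty$ is necessary.

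## 5 Proofs

For $a<b$, let $\zeta_{a,b}$ be a fixed smooth nonincreasing function, equal to 1 on $(-\infty,a]$ and to 0 on $[b,\infty)$. The Euclidean norm of arrays is multiplicative under tensor products and invariant under permutations of the indices. Hence the constants produced by the product and chain rules do not depend on $d$.

**Proof of Lemma 1.** Choose a basis $v_i$ of $\mathcal V$ with the $D^kv_i$ orthonormal. The coefficient of $D^kf$ along $D^kv_i$ is $\langle f,(-\Delta)^kv_i\rangle$, and $\|(-\Delta)^kv_i\|\le(dT)^k$. Estimate these coefficients by (A). On the orthogonal complement, use the component of $D^kf_1$. The risk exceeds the approximation error by at most $\kappa(dT)^{2\beta+2k}\dim\mathcal V/n$. By (2.3), this is at most $e^{-cd+o(d)}T^{-2r}$. ∎

**Proof of Lemma 2.** The Euclidean logarithmic Sobolev inequality (Weissler (1978)) states that, for $u\in W^{1,2}(\mathbb R^d)$ with $\int u^2=1$,

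$$\int u^2\log u^2\le\frac d2\log\Big(\frac2{\pi ed}\int|Du|^2\Big).$$

By Jensen's inequality the left side is at least $-2\log\int|u|$. Hence

$$\int|Du|^2\ge\frac{\pi ed}2\Big(\int|u|\Big)^{-4/d}. \tag{5.1}$$

This form of Nash's inequality is known; see Beckner (1999), and Carlen and Loss (1993) for the best constant.

To pass to the torus, put $\tau=d^{-1/2}$. Let $w_1(x)$ equal $\sin(\pi x/2\tau)$ on $[0,\tau]$, 1 on $[\tau,1]$, $\cos(\pi(x-1)/2\tau)$ on $[1,1+\tau]$, and 0 elsewhere. Let $w(x)=\prod_iw_1(x_i-y_i)$. Summing over $z\in\mathbb Z^d$, we have

$$\sum_zw(x+z)^2=1,\qquad\sum_z|Dw(x+z)|^2\le\pi^2d^2/4.$$

Therefore, with integrals over $\mathbb R^d$,

$$\int(wg)^2=\|g\|^2,\qquad\int|D(wg)|^2\le\|Dg\|^2+\tfrac14\pi^2d^2\|g\|^2 .$$

Averaging over $y\in[0,1]^d$ shows that $\int|wg|\le(1+\tau)^d\|g\|_1$ for some $y$. Now apply (5.1) to $wg/\|g\|$. ∎

The lower bounds rest on the next lemma. It uses mutual information to control a sub-Gaussian variable, as in Russo and Zou (2016).

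**Lemma 3.** *Assume (B). Let $\omega$ be a fixed positive multiple of $T$, and fix $c,\gamma>0$. Let $F$ and $G$ be smooth random functions, determined by a finite-dimensional random vector, such that*

1. *$E\exp\langle G,u\rangle\le\exp(v\|u\|^2/2)$ for all $u\in L_2$, where $v=e^{-cd}M^{-d}$;*
2. *$E\|F-G\|^2\to0$;*
3. *$|F|\le\sqrt d$ and $|D^mF|\le(1+o(1))\omega^m$, uniformly over points and realizations;*
4. *$E\|D^kF\|^2\ge(\gamma-o(1))\omega^{2k}$.*

*Then, for some nonrandom $a\sim B\omega^{-m}$, the prior $f=1+a\mathcal HF$ is supported by $\mathcal F$ and has Bayes risk at least $(\gamma-o(1))B^2\omega^{-2r}$.*

**Proof.** By (2.4) and condition 3, $|D^m(I-\mathcal H)F|=O((T/d)^m\sqrt d)=o(\omega^m)$. Also $\int\mathcal HF=0$ and $|\mathcal HF|\le2^s\sqrt d=o(\omega^m)$. So $f\in\mathcal F$ for a suitable $a\sim B\omega^{-m}$.

By (B), (2.5) and (2.3), the mutual information between $G$ and the data satisfies

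$$I(G;\mathbf Y)\le E\,\mathrm{KL}(P_f,P_1)\le\kappa na^2(d/T)^{2\beta}d=M^de^{o(d)}.$$

The Donsker–Varadhan inequality and condition 1 give, for every $u$,

$$\langle E(G\mid\mathbf Y),u\rangle-v\|u\|^2/2\le\mathrm{KL}\big(\mathcal L(G\mid\mathbf Y),\mathcal L(G)\big).$$

Take $u=E(G\mid\mathbf Y)/v$ and average. This yields $E\|E(G\mid\mathbf Y)\|^2\le2vI(G;\mathbf Y)\to0$. By condition 2, also $E\|E(F\mid\mathbf Y)\|^2\to0$.

Condition 1 implies $E\langle G,u\rangle^2\le v\|u\|^2$. So the part of $G$ at frequencies $|\xi|\le T/2$ has mean squared norm at most $v(N(T/2)+1)\to0$. By condition 2, that of $F$ also tends to zero. Then (2.5) gives $E\|(I-\mathcal H)F\|^2\to0$.

Put $U=(I-\mathcal H)F+\mathcal HE(F\mid\mathbf Y)$. We have shown that $E\|U\|^2\to0$, and condition 3 gives $E\|D^mU\|^2=O(\omega^{2m})$. By Hölder's inequality,

$$E\|D^kU\|^2\le(E\|U\|^2)^{1-k/m}(E\|D^mU\|^2)^{k/m}=o(\omega^{2k}). \tag{5.2}$$

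Since $f-E(f\mid\mathbf Y)=a(F-U)$, the Bayes risk is $a^2E\|D^k(F-U)\|^2$. Condition 4 completes the proof. ∎

**Proof of Theorem 1.** It remains to construct a hypercube. We place radial bumps at random centers. Random balls have been used in high dimension by Kindler *et al.* (2008), and by Liu (2026) for a Lipschitz lower bound. To get the exact constant, we let many bumps overlap and use the near orthogonality of their derivatives. The difficulty is to enforce the constraint at every point and for every choice of signs.

*Step 1: the profile.* Fix $\epsilon\in(0,1/4)$. Choose $\psi\in C_c^\infty(0,\infty)$ with

$$\int(\psi^{(m)})^2e^{-u}du=1,\qquad\int(\psi^{(k)})^2e^{-u}du>(1-\epsilon)4^r. \tag{5.3}$$

A multiple of $e^{u/2}\psi_0(u/u_0)$ will do, for any nonzero $\psi_0\in C_c^\infty(0,1)$ and large $u_0$. Indeed, the $l$th derivative of this function is $e^{u/2}\{2^{-l}\psi_0(u/u_0)+O(1/u_0)\}$ on $[0,u_0]$.

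Take $\psi_1\in C_c^\infty(0,\infty)$ with $0\le\psi_1\le1$ and $\psi_1=1$ on the support of $\psi$. Put $b=(\psi^{(m)})^2+\epsilon\psi_1^{2m}$. Then

$$\int be^{-u}du\le1+\epsilon,\qquad|\psi|+(\psi^{(l)})^2+(b^{(l)})^2\le Cb\quad(0\le l\le m). \tag{5.4}$$

The second bound holds because $b\ge\epsilon$ on the support of $\psi$, while $|b^{(l)}|\le C\psi_1^m$ elsewhere. In this proof, $C$ depends only on $m$, $\epsilon$ and the profiles. A constant $C_L$ may also depend on the integer $L$ below.

*Step 2: the centers.* Put

$$\delta=\frac{1-\epsilon}{M}\sqrt{\frac d{2\pi e}},\qquad\omega=\frac d\delta=\frac{2T_*}{1-\epsilon}.$$

Then $\delta\to0$, and a ball of radius $\delta$ has volume $V=(1-\epsilon)^dM^{-d}e^{o(d)}$.

Let $L$ and $K$ be large integers, not depending on $d$, and put $K_i=K^{L+1-i}$ for $1\le i\le L$. Let $\mathcal Z_1,\dots,\mathcal Z_L$ be independent Poisson processes on the torus, with intensities $K_i/V$, extended periodically. We call $\mathcal Z_i$ the $i$th layer. For a center $z$, write

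$$y_z(x)=(x-z)/\delta,\qquad u_z(x)=\tfrac d2\big(1-|y_z(x)|^2\big).$$

Within distance $2\delta$ of a fixed $x$, the layers are ordinary Poisson processes. The values $u_z(x)$ of the centers of $\mathcal Z_i$ in this ball have intensity $K_i(1-2u/d)_+^{d/2-1}$, which tends to $K_ie^{-u}$ locally uniformly. The mean number exceeding $u$ is at most $K_ie^{-u}$. Given these values, the directions of the $y_z(x)$ are independent and uniform.

*Step 3: removing points where near orthogonality fails.* Let $\Lambda=(\log d)^{1/4}$. Using all layers together, define two sets.

- $x\in A_0$ if the centers with $u_z(x)\ge0$ number more than $2d^{1/4}$, or two of them have $|y_z\cdot y_{z'}|>2d^{-1/3}$.
- $x\in A_1$ if the centers with $u_z(x)\ge-\Lambda^2$ number more than $d^{1/4}$, or two of them have $|y_z\cdot y_{z'}|>d^{-1/3}$.

The centers in the second definition have $|y_z|^2\le2$, and their mean number is $\mu\le LK^Le^{\Lambda^2}=d^{o(1)}$. By the Markov and Chebyshev inequalities,

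$$P(x\in A_1)\le\mu d^{-1/4}+4\mu^2d^{-1/3}\to0. \tag{5.5}$$

Now fix the centers and a point $x\in A_0$. Let $x'=x+(\Lambda/\omega)Z$, with $Z$ standard normal. Then

$$y_z(x')=y_z(x)+\Lambda Z/d,\qquad u_z(x')=u_z(x)-\Lambda\,y_z(x)\cdot Z-\Lambda^2|Z|^2/(2d).$$

Each center with $u_z(x)\ge0$ has $u_z(x')\ge-\Lambda^2$ with probability $1-o(1)$, uniformly. By Markov's inequality, at least half of them do so with probability $1-o(1)$. For two such centers, $y_z\cdot y_{z'}$ changes by at most $3\Lambda^2/d=o(d^{-1/3})$ in mean absolute value. In either case of the definition of $A_0$, it follows that $P(x'\in A_1)\ge3/4$ for large $d$.

Define

$$\chi=\zeta_{1/4,1/2}\big(\Gamma_{\Lambda/\omega}1_{A_1}\big).$$

Then $\chi$ vanishes in a neighborhood of $A_0$. By (2.4), $|D^l\chi|\le C\omega^l/\Lambda$ for $1\le l\le m$.

We have $Du_z=-\omega y_z$, $|D^2u_z|=\omega^2d^{-1/2}$ and $D^3u_z=0$. Hence, for $\varphi\in\{\psi,b\}$ and $l\le m$,

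$$D^l[\varphi(u_z)]=\omega^l\big\{\varphi^{(l)}(u_z)(-y_z)^{\otimes l}+O(d^{-1/2})\big\}, \tag{5.6}$$

and the left side vanishes unless $u_z>0$. Let $x\notin A_0$ and $l\ge1$. The Gram matrix of the arrays $y_z^{\otimes l}$ with $u_z>0$ has absolute row sums at most $1+4d^{-1/12}$. The remainders in (5.6) add up to $O(d^{-1/4})$. So, for any numbers $|c_z|\le1$,

$$\Big|\sum_zc_zD^l[\varphi(u_z)]\Big|\le\omega^l\Big\{(1+o(1))\Big(\sum_zc_z^2\varphi^{(l)}(u_z)^2\Big)^{1/2}+o(1)\Big\}. \tag{5.7}$$

*Step 4: the hypercube.* Give each center on the torus a coefficient $\theta_z\in[-1,1]$. Define the load and the contribution of layer $i$ by

$$S_i=K_i^{-1}\sum_{z\in\mathcal Z_i}b(u_z),\qquad F_i=K_i^{-1/2}\,\zeta_{2,3}(S_i)\sum_{z\in\mathcal Z_i}\theta_z\psi(u_z).$$

An overloaded layer switches off all later layers, through the factor $p_i$:

$$p_i=\prod_{j<i}\zeta_{1+2\epsilon,\,1+3\epsilon}(S_j),\qquad F=\chi\,L^{-1/2}\sum_{i=1}^Lp_iF_i .$$

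No cutoff depends on $\theta$. Thus $F=\sum_z\theta_zh_z$, summed over the centers on the torus, where

$$h_z=\chi\,p_i\,\zeta_{2,3}(S_i)\,(LK_i)^{-1/2}\psi(u_z),\qquad z\in\mathcal Z_i .$$

We now bound $D^mF$. It vanishes on $A_0$, so let $x\notin A_0$. If $S_i(x)\le3$, then (5.4) and (5.7) give, for $1\le l\le m$ and large $d$,

$$|D^lS_i|\le C\omega^lK_i^{-1/2},\qquad\Big|D^l\sum_{\mathcal Z_i}\theta_z\psi(u_z)\Big|\le C\omega^lK_i^{1/2},\qquad\sum_{\mathcal Z_i}|\psi(u_z)|\le CK_i .$$

If $S_i(x)>3$, both cutoffs of $S_i$ vanish near $x$. In all cases, therefore,

$$|F_i|\le CK_i^{1/2},\qquad|D^lF_i|\le C\omega^l,\qquad|D^lp_i|\le C_L\,\omega^l(KK_i)^{-1/2}. \tag{5.8}$$

The last bound uses $K_j\ge KK_i$ for $j<i$.

Expand $D^mF$ by the product rule. The terms that differentiate $\chi$ are $o(\omega^m)$. By (5.8), the terms that differentiate some $p_i$ total at most $C_LK^{-1/2}\omega^m$. What remains is $\chi L^{-1/2}\sum_ip_iD^mF_i$. Let $i^*$ be the first layer with $S_i(x)>1+3\epsilon$, or $L+1$ if there is none.

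- For $i>i^*$ we have $p_i(x)=0$.
- The layer $i^*$ contributes at most $CL^{-1/2}\omega^m$.
- For $i<i^*$, we have $\zeta_{2,3}(S_i)=1$ near $x$. Apply (5.7) to these layers together, with $c_z=p_i(x)\theta_z(LK_i)^{-1/2}$. The sum of squares is at most $L^{-1}\sum_{i<i^*}S_i\le1+3\epsilon$.

Choose first $L$ and then $K$ large. Then, for large $d$, every $x$ and every $\theta$,

$$|D^mF|\le\omega^m\big\{\sqrt{1+3\epsilon}+CL^{-1/2}+C_LK^{-1/2}+o(1)\big\}\le(1+2\epsilon)\,\omega^m. \tag{5.9}$$

*Step 5: the Bayes risk.* Put $Q_i=K_i^{-1}\sum_{z\in\mathcal Z_i}\psi^{(k)}(u_z)^2$. Call $x$ *regular* if $\Gamma_{\Lambda/\omega}1_{A_1}(x)<1/4$ and, for every $i$,

$$S_i(x)<1+2\epsilon,\qquad Q_i(x)>(1-\epsilon)4^r .$$

By Step 2, the means of $S_i(x)$ and $Q_i(x)$ tend to the corresponding integrals in (5.4) and (5.3). Their variances are at most $C/K$. With (5.5), this shows that a given $x$ is regular with probability at least $1-CL/K-o(1)$. Enlarge $K$ so that this exceeds $1-\epsilon$. By Fubini's theorem, we can fix centers for which the regular points have measure at least $1-\epsilon$.

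A regular point lies outside $A_0$, and all cutoffs equal one near it. Also $|y_z|=1-O(1/d)$ when $u_z$ is in the support of $\psi$. So at a regular point (5.6) gives

$$\sum_z|D^kh_z|^2=\omega^{2k}\Big\{L^{-1}\sum_iQ_i+o(1)\Big\}.$$

Let the $\theta_z$ be independent fair signs. Then

$$E\|D^kF\|^2=\sum_z\|D^kh_z\|^2\ge\{(1-\epsilon)^24^r-o(1)\}\,\omega^{2k}. \tag{5.10}$$

By (5.4), $\sum_z|h_z|\le C'$ everywhere, with $C'$ independent of $d$. Each $h_z$ is supported in a ball of volume $V$. Hence

$$2\log E\exp\langle F,u\rangle\le\sum_z\langle h_z,u\rangle^2\le\sum_z\|h_z\|_1\int|h_z|u^2\le C'^2V\|u\|^2 .$$

With (5.9) and (5.10), this shows that Lemma 3 applies, both of its functions being $F/(1+2\epsilon)$. The filter $\mathcal H$ is linear, so the resulting prior is uniform on the vertices of a hypercube in $\mathcal F$. Its Bayes risk is at least

$$\Big\{\frac{(1-\epsilon)^2}{(1+2\epsilon)^2}-o(1)\Big\}4^rB^2\omega^{-2r}=\Big\{\frac{(1-\epsilon)^{2+2r}}{(1+2\epsilon)^2}-o(1)\Big\}B^2T_*^{-2r}.$$

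Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof of Proposition 1.** Fix $\lambda>1$. Apply Lemma 1 with $f_1=1$ and all frequencies $0<|\xi|\le T/\lambda$. This gives $R_n\le(\lambda^{2r}+o(1))B^2T^{-2r}$.

For the lower bound we truncate a Gaussian prior of Pinsker's type. Put $\omega=\lambda T$ and $N=N(\omega)$. Let $e_1,\dots,e_N$ be the orthonormal sines and cosines with $0<|\xi|\le\omega$, and let $G=N^{-1/2}\sum Z_ie_i$ with independent standard normal $Z_i$. This field is stationary with variance one. By (2.3), it satisfies condition 1 of Lemma 3.

For $1\le l\le m$, with sums over $0<|\xi|,|\xi'|\le\omega$,

$$E|D^lG|^2=\frac1N\sum_\xi|\xi|^{2l}=(1-o(1))\omega^{2l},\qquad\operatorname{var}|D^lG|^2=\frac2{N^2}\sum_{\xi,\xi'}(\xi\cdot\xi')^{2l}\le\frac{2\omega^{4l}}d .$$

The first relation follows from (2.3). For the second, the matrix $N^{-1}\sum\xi\xi^{\top}$ is a multiple of the identity by symmetry, and its trace is at most $\omega^2$.

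The function $W_l=\omega^{-2l}(|D^lG|^2-E|D^lG|^2)$ is a trigonometric polynomial with frequencies at most $2\omega$. Hence the series

$$S=\frac1d+\sum_{l=1}^m\sum_{j\ge0}(4\omega)^{-2j}|D^jW_l|^2$$

converges with all its derivatives, and Parseval's identity gives $ES\le4m/d$. The vector $\mathbf W=((4\omega)^{-j}D^jW_l)_{j,l}$ satisfies $|D^i\mathbf W|\le(4\omega)^i|\mathbf W|$, since differentiation shifts its entries. Therefore $|D^iS|\le(8\omega)^iS$.

Put $\chi=\zeta_{-3/4,-1/2}(\log S/\log d)$. Then $|D^i\chi|=O(\omega^i/\log d)$ for $1\le i\le m$, and $P(\chi(x)\ne1)\le4md^{-1/4}$. On the support of $\chi$ we have $S\le d^{-1/2}$, and so $|D^lG|^2\le(1+d^{-1/4})\omega^{2l}$ for $1\le l\le m$.

Let $A=\sqrt{\log d}$ and $\rho(u)=\int_0^u\zeta_{1,2}(|v|)\,dv$, and set $F=\chi A\rho(G/A)$. Then $|F|\le2A$. The chain and product rules give

$$|D^mF|\le\omega^m\{1+d^{-1/4}+O(1/A)+O(A/\log d)\}=(1+o(1))\omega^m .$$

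Moreover $|F-G|\le|G|$, and $F=G$ unless $\chi\ne1$ or $|G|>A$. Thus $E\|F-G\|^2\to0$. As in (5.2), $E\|D^k(F-G)\|^2=o(\omega^{2k})$. Lemma 3 with $\gamma=1$ now gives $R_n\ge(1-o(1))B^2(\lambda T)^{-2r}$. Let $\lambda\downarrow1$. ∎

**Proof of Theorem 3.** Here $m$ and $d$ are fixed and $n\to\infty$. We may assume $m>25$. We have $N(t)\sim v_dt^d$, where $v_d$ is $(2\pi)^{-d}$ times the volume of the unit ball. Stirling's bounds give $4^{-d}<v_dd^{d/2}<1$. Define $t_0$ and $\rho_n$ by $\rho_n=v_dt_0^d/n=B^2t_0^{-2m}$.

The squares of the orthonormal sines and cosines with $0<|\xi|\le t$ add up to $N(t)$. So the projection estimator has risk at most $N(t)/n+B^2t^{-2m}$. Taking $t=t_0m^{1/(2m+d)}$ gives

$$R_n\le(1+o(1))(1+1/m)\,m^{d/(2m+d)}\rho_n. \tag{5.11}$$

For the hypercube, take $t=t_0(120^dm^3)^{-1/(2m+d)}$ and $N=N(t)$. Divide the torus into cubes of side $\ell$, where $1/\ell=\lceil m^{1/d}t/\sqrt d\,\rceil$. For large $n$,

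$$4^{-d}/m\le N\ell^d\le1/m,\qquad\ell^2t^2\le d .$$

Let $\mathbf e(x)\in\mathbb R^N$ list the sines and cosines above. Choose independently a uniform point $z_j$ in each cube, and put $\Sigma=\ell^d\sum_j\mathbf e(z_j)\mathbf e(z_j)^\top$. Then $E\Sigma=I$ and $E|\Sigma-I|^2\le\ell^dN^2\le N/m$. Fix points with $|\Sigma-I|^2\le N/m$. At least $(1-4/m)N$ eigenvalues of $\Sigma$ are then at least $1/2$.

For $|\theta_j|\le1$, let $\mu_\theta$ be the measure with mass $\ell^d\theta_j$ at $z_j$. Define

$$f_\theta=1+a\big\{\Gamma_{\sqrt m/t}\,\Gamma_\ell\,\mu_\theta-\mu_\theta(\mathbb T^d)\big\},\qquad a^2=e^{m+d}\,m\,\ell^{-d}/n .$$

Over any partition of the line into unit intervals, the suprema of the standard normal density add up to at most $1+2/\sqrt{2\pi}<2$. Hence $|\Gamma_\ell\mu_\theta|\le2^d$. By (2.4) and $m!\le e\sqrt m\,(m/e)^m$,

$$|D^mf_\theta|^2\le a^24^d\,m!\,m^{-m}t^{2m}\le e(16e)^dm^{5/2}\,Nt^{2m}/n .$$

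Since $Nt^{2m}/n\to B^2/(120^dm^3)$ and $16e^2<120$, this is less than $B^2$ for large $n$. Also $a\to0$, so $f_\theta\to1$ uniformly and $f_\theta\in\mathcal F$.

Let $\mathcal A$ be the linear map $\theta\mapsto f_\theta-1$ into $L_2$, and let $s_i$ be the eigenvalues of $\mathcal A^*\mathcal A$. On $|\xi|\le t$, the two smoothings together have multiplier at least $e^{-(m+d)/2}$. Therefore at least $(1-4/m)N$ of the $s_i$ are at least $a^2e^{-(m+d)}\ell^d/2=m/(2n)$.

Let the $\theta_j$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. The information matrix of the sample is at most $n'\mathcal A^*\mathcal A$, with $n'\sim n$. The van Trees inequality (Van Trees (1968), Gill and Levit (1995)) bounds the Bayes error matrix from below by the inverse of the sum of the mean sample information and the prior information. Hence the error matrix of $\hat\theta=E(\theta\mid\mathbf Y)$ is at least $(n'\mathcal A^*\mathcal A+\pi^2I)^{-1}$. The Bayes estimator of $f_\theta$ is $f_{\hat\theta}$, so

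$$C_n\ge\sum_i\frac{s_i}{n's_i+\pi^2}\ge(1-o(1))\,\frac{1-4/m}{1+20/m}\,(120^dm^3)^{-d/(2m+d)}\rho_n .$$

Dividing by (5.11) gives (4.1). ∎
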